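\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb T}
\newcommand{\I}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ind}{\operatorname{ind}^-}
\newcommand{\Var}{\operatorname{Var}}

\title{A sharp remainder estimate for the Morse index\\ of one-frequency block Jacobi matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study block Jacobi matrices with $N$ blocks sampled along an irrational rotation of the circle. The sampling functions are trigonometric polynomials, or analytic functions with off-diagonal part not everywhere singular. We prove that the number of eigenvalues below a threshold differs from $N$ times the integrated density of states by at most a constant times the classical discrepancy bound of the rotation. For frequencies of bounded type this is $O(\log N)$. The estimate is uniform in the phase and the threshold, and needs no hypothesis on Lyapunov exponents. For invertible off-diagonal blocks and every irrational frequency, its order is attained along a subsequence at almost every threshold, with respect to the density of states, at which no Lyapunov exponent vanishes. Determinants and symplectic rotation numbers are treated as applications.
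\end{abstract}

\section{Introduction}

\subsection{Motivation}

This paper determines how far the Morse index of a long quasi-periodic block Jacobi matrix can be from a linear function of its length.

Block Jacobi matrices are the Hessians of discrete linear quadratic control problems with fixed endpoints. Baranzini and Beschastnyi \cite{BB} used this to express the index as a sum of indices of small matrices along the Hamiltonian flow, and the determinant through one block of that flow. Their explicit examples have constant coefficients, and in that case the index is linear in the horizon up to a bounded error. We ask what remains of this when the coefficients oscillate at a frequency incommensurable with the time step.

Let $\T=\mathbb R/\mathbb Z$, let $\alpha\in(0,1)$ be irrational, and let $S,R:\T\to\mathbb C^{n\times n}$, with $S$ Hermitian. Put $S_k=S(\theta+k\alpha)$, $R_k=R(\theta+k\alpha)$ and
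\[
\I_N(\theta)=\begin{pmatrix}
S_0&R_0&&\\
R_0^*&S_1&\ddots&\\
&\ddots&\ddots&R_{N-2}\\
&&R_{N-2}^*&S_{N-1}
\end{pmatrix}.
\]
The number of eigenvalues smaller than $E$ and the integrated density of states are
\[
\nu_N(\theta,E)=\ind(\I_N(\theta)-E),\qquad
\cN(E)=\lim_{N\to\infty}\frac1N\int_\T\nu_N(\theta,E)\,d\theta .
\]
The function $\cN$ increases from $0$ to $n$. Our subject is the remainder $\nu_N-N\cN$.

If $n=1$, $R=0$ and $S=-\cos2\pi\theta$, then $\nu_N$ counts the visits of an orbit to an arc, and the remainder is the discrepancy of the rotation. Let $p_j/q_j$ be the convergents of $\alpha$, with $q_0=1$. For the indices $j$ with $q_j\le N$ set
\[
b_j=b_j(N)=\frac{\min(N,q_{j+1})}{q_j},\qquad
\Delta_N=\sum_jb_j,\qquad
\Delta'_N=\Big(\sum_jb_j^2\Big)^{1/2}.
\]
The discrepancy is $O(\Delta_N)$ by a classical estimate going back to Ostrowski, see \cite{KN}. Since $\prod b_j=N$ and $\sum1/q_j<\infty$, we have $\log N\le\Delta_N=o(N)$. If $\alpha$ is of \emph{bounded type}, that is, has bounded partial quotients, then $\Delta_N\asymp\log N$ and $\Delta_N'\asymp\sqrt{\log N}$. For almost every $\alpha$ one has $\Delta_N=O(\log N(\log\log N)^{1+\varepsilon})$.

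For $R\ne0$ the classical argument does not apply, because the $k$-th term in the index formula depends on all the preceding blocks. The existence of $\cN$ and of the related rotation number is well known \cite{AS,JM,H83}, but those theorems give no rate. Comparing eigenvalues at nearby phases gives rates that depend on the modulus of continuity of $\cN$, for which the general bound is only logarithmic \cite{CS}. Precise finite-volume information was obtained by Goldstein and Schlag \cite{GS08,GS11} by counting zeros of determinants in the phase. Their work was extended to Jacobi matrices in \cite{BV,TV} and to the block case in \cite{HS}. This theory assumes positive Lyapunov exponents and an arithmetic condition on $\alpha$. To our knowledge, no polylogarithmic bound on the remainder was known at all energies without a hypothesis on the exponents.

\subsection{Main results}

\begin{ass}\label{ass}
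One of the following holds.
\begin{itemize}
\item[(a)] $S$ and $R$ are trigonometric polynomials of degree at most $d$, where $d\ge1$.
\item[(b)] $S$ and $R$ are real analytic, and $\det R$ does not vanish identically.
\end{itemize}
\end{ass}

The first result says that the bound for $R=0$ survives an arbitrary coupling.

\begin{thm}\label{thm:upper}
Under Assumption~\ref{ass} there is a constant $C$, depending only on $S$ and $R$, such that for every irrational $\alpha$, every $E\in\mathbb R$ and every $N\ge1$,
\begin{align}
\sup_\theta|\nu_N(\theta,E)-N\cN(E)|&\le C\Delta_N,\label{eq:sup}\\
\|\nu_N(\cdot,E)-N\cN(E)\|_{L^2(\T)}&\le C\Delta_N'.\label{eq:L2}
\end{align}
In case (a) one can take $C=256\,nd$ in \eqref{eq:sup}, and an absolute multiple of $nd$ in \eqref{eq:L2}.
\end{thm}

Thus in case (a) the size of the coefficients plays no role.

Suppose now that $R(\theta)$ is invertible for every $\theta$, as in \cite{BB}. The Jacobi equation
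\begin{equation}\label{eq:jacobi}
R_{k-1}^*x_{k-1}+(S_k-E)x_k+R_kx_{k+1}=0
\end{equation}
then has a flow $\Phi_k(\theta):(x_{-1},x_0)\mapsto(x_{k-1},x_k)$. We call $E$ \emph{hyperbolic} if no Lyapunov exponent of this flow vanishes, so that $n$ of them are positive and $n$ negative. Uniform hyperbolicity is not required.

\begin{thm}\label{thm:lower}
Let $S,R$ be real analytic, with $R$ everywhere invertible, and let $\alpha$ be irrational. For $d\cN$-almost every hyperbolic $E$,
\begin{gather*}
\limsup_{N\to\infty}\frac{\sup_\theta|\nu_N(\theta,E)-N\cN(E)|}{\Delta_N}>0,\\
\limsup_{N\to\infty}\frac{\|\nu_N(\cdot,E)-N\cN(E)\|_{L^2(\T)}}{\Delta'_N}>0 .
\end{gather*}
If $\alpha$ is of bounded type, then for $d\cN$-almost every hyperbolic $E$ there are $c,C>0$ such that, for all large $N$ and every $\theta$,
\[
c\log N\le\max_{M\le N}|\nu_M(\theta,E)-M\cN(E)|\le C\log N .
\]
\end{thm}

The estimate for the index also controls the determinant. Put
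\[
\gamma(E)=\int\log|E-\lambda|\,d\cN(\lambda),\qquad E_0=1+\sup\|S\|+2\sup\|R\|.
\]

\begin{cor}\label{cor:det}
Under Assumption~\ref{ass}, with $C$ as in \eqref{eq:sup}, we have for every irrational $\alpha$, every $\theta$ and every $N\ge1$
\[
\int_{-E_0}^{E_0}\exp\left(\frac{\big|\log|\det(\I_N(\theta)-E)|-N\gamma(E)\big|}{3C\Delta_N}\right)dE\le31E_0 .
\]
\end{cor}

Large deviation estimates in $E$, at the scale of a power of $\log N$, appear in \cite{GS11} for Schr\"odinger operators with positive exponent and Diophantine frequency.

\begin{remark}
Several ideas below have known sources. Averaging over randomly placed nested partitions is familiar in harmonic analysis \cite{GJ}. The mean square estimate is modelled on Davenport's \cite{Dav}. Integer-valued sums are used as an obstruction to bounded remainders in \cite{Pet}, and the Riesz product in Section~\ref{sec:lower} follows Hal\'asz \cite{Hal}. For the qualitative distinction between bounded and unbounded remainders for forced circle maps, see \cite{JS}.
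\end{remark}

Section~\ref{sec:two} isolates the two properties of the index on which everything rests. Section~\ref{sec:upper} derives Theorem~\ref{thm:upper} from them, and Section~\ref{sec:lower} contains the proof of Theorem~\ref{thm:lower}. Corollary~\ref{cor:det}, a version for symplectic cocycles and the almost Mathieu example are in Section~\ref{sec:app}.

We write $e(x)=e^{2\pi ix}$. For real $x$, $\|x\|$ is the distance to $\mathbb Z$. The pointwise total variation on $\T$ is denoted by $\Var$, and we use freely that
\[
\|g(\cdot+h)-g\|_1\le\|h\|\Var g,\qquad |\hat g(m)|\le\frac{\Var g}{2\pi|m|}.
\]

\section{Two properties of the index}\label{sec:two}

Call a sequence of functions $f_N:\T\to\mathbb R$, with $f_0=0$, \emph{$K$-regular} if for all $M,N,\theta$
\begin{gather}
|f_{M+N}(\theta)-f_M(\theta)-f_N(\theta+M\alpha)|\le K,\label{eq:A}\\
\Var f_N\le KN.\label{eq:V}
\end{gather}

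\begin{lemma}\label{lem:regular}
Under Assumption~\ref{ass} there is $K=K(S,R)$ such that, for every $\alpha$ and $E$, some $K$-regular sequence satisfies $|f_N-\nu_N(\cdot,E)|\le2n$. In case (a) one can take $f_N=\nu_N(\cdot,E)$ and $K=4nd$.
\end{lemma}

\begin{proof}
The difference between $\I_{M+N}(\theta)$ and $\I_M(\theta)\oplus\I_N(\theta+M\alpha)$ has at most $n$ positive and at most $n$ negative eigenvalues. Hence $\nu_N$ satisfies \eqref{eq:A} with constant $n$.

Let $H(\theta)$ be an analytic Hermitian family on $\T$ with $\det H\not\equiv0$. Its index is constant between zeros of the determinant. At a zero $\theta_0$ of order $\mu$ the kernel has dimension at most $\mu$, so $0\le\ind H(\theta)-\ind H(\theta_0)\le\mu$ nearby. Therefore
\begin{equation}\label{eq:zeros}
\Var\ind H\le2\,\#\{\text{zeros of $\det H$ on $\T$, with multiplicity}\}.
\end{equation}

In case (a), $\det(\I_N-E)$ is a trigonometric polynomial of degree at most $ndN$. Unless it vanishes identically, \eqref{eq:zeros} gives $\Var\nu_N\le4ndN$. It vanishes identically for at most finitely many $E$. The bound extends to those, because $\nu_N(\theta,E')\to\nu_N(\theta,E)$ for every $\theta$ as $E'\uparrow E$.

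In case (b) we first change the boundary conditions. For $N\ge2$ and $Z\in\mathbb C^{2n\times2n}$, let $H_Z(\theta)$ be $\I_N(\theta)-E$ with the four blocks of $Z$ added to its four corner blocks. Then $\det H_Z$ is a polynomial of degree at most $2n$ in the entries of $Z$. One of its coefficients is, up to sign, the minor obtained by deleting the last block row and the first block column. This minor equals $\prod_{k=0}^{N-2}\det R_k$.

A polynomial vanishing on all Hermitian matrices is zero. So, by equivalence of norms, each coefficient is bounded by a constant $C_n$ times the maximum of $|\det H_Z|$ over Hermitian $Z$ with $\|Z\|\le1$. Since $\int\log|\det R|>-\infty$, we can choose $\theta_0\in\T$, and then such a $Z$, with
\[
|\det H_Z(\theta_0)|\ge C^{-N}.
\]
For $N=1$ the same is achieved by adding a real scalar matrix of norm at most one.

We may assume $|E|\le E_0$, as otherwise $\nu_N$ is $0$ or $nN$. Then $\det H_Z$ is holomorphic and bounded by $C^N$ on a fixed complex neighbourhood of $\T$. By the Poisson--Jensen formula on an annulus, it has $O(N)$ zeros on $\T$. The constants depend only on $S$ and $R$. Put $f_N=\ind H_Z$. Then $|f_N-\nu_N|\le2n$, so \eqref{eq:A} holds with constant $7n$, and \eqref{eq:V} follows from \eqref{eq:zeros}.
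\end{proof}

\section{A discrepancy estimate for regular sequences}\label{sec:upper}

Let $(f_N)$ be $K$-regular. The sequences $K\pm\int f_N$ are subadditive. Hence $t=\lim N^{-1}\int f_N$ exists, and the functions
\[
\varphi_N=f_N-Nt
\]
form a $K$-regular sequence with $|\int\varphi_N|\le K$. In view of Lemma~\ref{lem:regular}, Theorem~\ref{thm:upper} follows from the next statement.

\begin{thm}\label{thm:abstract}
For every irrational $\alpha$ and every $K$-regular sequence,
\[
\sup|\varphi_N|\le64K\Delta_N,\qquad\|\varphi_N\|_2\le CK\Delta_N',
\]
where $C$ is an absolute constant.
\end{thm}

We use the following standard facts on rotations, see \cite{H79}. The numbers $\delta_j=q_j\alpha-p_j$ alternate in sign, and
\begin{equation}\label{eq:cf}
q_{j+2}\ge2q_j,\qquad|\delta_j|\le\frac1{q_{j+1}},\qquad
\|m\alpha\|\ge\frac1{2q_j}\quad\text{for }0<|m|<q_j .
\end{equation}
Every point of $\T$ is within $2/q_j$ of some $k\alpha$ with $0\le k<q_j$. The Denjoy--Koksma inequality states that
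\[
\Big|\sum_{k<q_j}g(\theta+k\alpha)-q_j\int g\Big|\le\Var g .
\]
Finally, for $j\ge1$ let $J_j$ be the arc between $\delta_j$ and $\delta_{j-1}$ that contains $0$, closed on the left and open on the right. These arcs are nested. The first return time to $J_j$ is $q_j$ on a subarc of length $|\delta_{j-1}|$, and $q_{j-1}$ on the rest, which has length $|\delta_j|$. We put $J_0=\T$.

Splitting $f_{k+N}$ in two ways gives
\begin{equation}\label{eq:swap}
\big|[\varphi_N(\theta+k\alpha)-\varphi_N(\theta)]-[\varphi_k(\theta+N\alpha)-\varphi_k(\theta)]\big|\le2K .
\end{equation}
This already shows that a segment of length $q_j$ has bounded remainder on average over its position.

\begin{lemma}\label{lem:mean}
Let $q=q_j$ and let $L\ge q$ be an integer. For every $\theta$,
\[
\sum_{k=0}^{L-1}\big(|\varphi_q(\theta+k\alpha)|+K\big)\le16KL .
\]
\end{lemma}

\begin{proof}
For $0\le k<q$, formulas \eqref{eq:swap} and \eqref{eq:V} give
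\[
\|\varphi_q(\cdot+k\alpha)-\varphi_q\|_1\le2K+Kk|\delta_j|\le3K .
\]
A further translation by at most $2/q$ costs at most $2K$. So $\|\varphi_q(\cdot+y)-\varphi_q\|_1\le5K$ for every $y\in\T$. Averaging in $y$ yields $\|\varphi_q\|_1\le6K$. By the Denjoy--Koksma inequality, the sum of $|\varphi_q|$ over any $q$ consecutive points of an orbit is at most $7Kq$. Cover $[0,L)$ by at most $2L/q$ such blocks.
\end{proof}

\begin{proof}[Proof of the uniform bound]
Fix $\theta$. Lemma~\ref{lem:mean} says little about a segment in a prescribed position, so we cut $[0,N)$ at random places.

Let $y$ be uniformly distributed on $\T$. The integers $k$ with $y+k\alpha\in J_j$ are the initial points of a partition of $\mathbb Z$ into intervals, which we call tiles of level $j$. Tiles of level $0$ are points, and each tile of level $j$ lies in one of level $j+1$. At each level there are at most two types of tile, of lengths $q_j$ and $q_{j-1}$. For either type, the probability that such a tile starts at a given integer is at most $1/q_j$.

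Use only the levels with $q_j\le N$. Starting from the highest of them, select all tiles that lie in $[0,N)$ and are not contained in a tile already selected. The selected tiles partition $[0,N)$, so \eqref{eq:A} gives
\begin{equation}\label{eq:tiles}
|\varphi_N(\theta)|\le\sum_{[k,k+q)\text{ selected}}\big(|\varphi_q(\theta+k\alpha)|+K\big).
\end{equation}

A selected tile of level $j$ lies among the first or the last $L_j=\min(N,q_{j+1})$ points of $[0,N)$. At the highest level this holds because $L_j=N$. At any other level, the tile of level $j+1$ containing it has length at most $q_{j+1}$ and is not contained in $[0,N)$.

Take the expectation of \eqref{eq:tiles}. There are two ends and two types, so by Lemma~\ref{lem:mean} level $j$ contributes at most
\[
2\cdot2\cdot\frac1{q_j}\cdot16KL_j=64Kb_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the mean square bound]
For $k\ge1$ put
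\[
\sigma(k)=k^2\sum_{m\ne0,\ \|m\alpha\|\le1/(2k)}m^{-2}.
\]
Let $k\le N$ be a power of two, and let $B_k$ be the set of $m$ with $1/(4k)<\|m\alpha\|\le1/(2k)$. On $B_k$ we have $|e(km\alpha)-1|\ge\sqrt2$. By \eqref{eq:swap} and Bessel's inequality,
\[
\sqrt2\,\|\hat\varphi_N\|_{\ell^2(B_k)}\le2K+2\|\hat\varphi_k\|_{\ell^2(B_k)}\le2K+K\sigma(k)^{1/2}.
\]
The nonzero frequencies in none of these sets satisfy $\|m\alpha\|\le1/(2N)$. By \eqref{eq:V} they contribute at most $K^2\sigma(N)$ to $\|\varphi_N\|_2^2$. Thus
\[
\|\varphi_N\|_2^2\le CK^2\Big(\sigma(N)+\sum_{k=2^i\le N}(1+\sigma(k))\Big).
\]

For $k\le2$ we have $\sigma(k)\le16$. Suppose $2q_j<k\le2q_{j+1}$. By \eqref{eq:cf}, the integers with $\|m\alpha\|\le1/(2k)$, zero included, are at least $q_j$ apart. So $\sigma(k)\le4k^2/q_j^2$. If also $k\le N$, then $1\le k/q_j\le2b_j$. The terms with $k$ in this range, including $\sigma(N)$ if $N$ lies there, therefore add up to $O(b_j^2)$.
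\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

We work under the hypotheses of Theorem~\ref{thm:lower}. Eigenvalues of $\I_N$ have multiplicity at most $n$, so \eqref{eq:sup} shows that $\cN$ is continuous.

For each $\theta$, the restrictions of the infinite Jacobi matrix to finite intervals and half-lines have countably many eigenvalues in total. By Fubini's theorem, $d\cN$-almost every $E$ is, for almost every $\theta$, not one of them. Fix a hyperbolic $E$ with this property, and write
\[
\nu_k=\nu_k(\cdot,E),\qquad t=\cN(E),\qquad\varphi_k=\nu_k-kt .
\]
Constants may now depend on $E$ and $\alpha$.

\subsection{The index as a sum of integers}

\begin{lemma}\label{lem:integer}
There is a measurable function $s:\T\to\{0,\dots,n\}$ such that, with $s_k(\theta)=\sum_{i<k}s(\theta+i\alpha)$, the functions $g_k=s_k-\nu_k$ are bounded by $n$ almost everywhere and converge in $L^1$. Moreover, $(\nu_k)$ is $K$-regular for some $K\ge1$.
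\end{lemma}

\begin{proof}
By Oseledets' theorem, for almost every $\theta$ there is an invariant splitting $\mathbb C^{2n}=V^+(\theta)\oplus V^-(\theta)$ into spaces of dimension $n$, where $V^\pm$ consists of solutions decaying exponentially at $\pm\infty$. Both $\Phi_k|_{V^+}$ and $(\Phi_k|_{V^-})^{-1}$ tend to zero as $k\to+\infty$. Let $X^\pm_i$ be $n\times n$ matrix solutions of \eqref{eq:jacobi} spanning $V^\pm$. All $X_i^\pm$ are invertible, because $E$ is not a half-line eigenvalue. Put
\[
D^\pm(\theta)=-R_{-1}^*X^\pm_{-1}(X^\pm_0)^{-1}.
\]
These matrices are Hermitian, since the Wronskian of two solutions decaying at the same end is zero. They are invertible, and so is $D^+-D^-$, since $V^+\cap V^-=0$.

Let $Q=S-E-D^-$ and $s=\ind Q$. Equation \eqref{eq:jacobi} gives $Q=-R_0X_1^-(X_0^-)^{-1}$, and hence $D^-(\theta+\alpha)=R_0^*Q(\theta)^{-1}R_0$. Subtract $D^-(\theta)$ from the first diagonal block of $\I_k(\theta)-E$. Block elimination from the top then has pivots $Q(\theta+i\alpha)$, $0\le i<k$, so the modified matrix has index $s_k(\theta)$. This is the index recursion of \cite{BB}, started from $V^-$ in place of the Dirichlet condition.

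Now let $X$ be the matrix solution with $X_k=0$ and $X_{k-1}=1$. The Schur complement of $\I_k-E$ onto its first block is $D_k=-R_{-1}^*X_{-1}X_0^{-1}$. Elimination from the bottom gives
\begin{equation}\label{eq:schur}
\begin{gathered}
g_k=\ind(D_k-D^-)-\ind D_k,\\
|\det(\I_k-E)|=|\det X_{-1}|\prod_{i=-1}^{k-2}|\det R_i| .
\end{gathered}
\end{equation}

The space $\Pi=\{x_0=0\}$ is transversal to $V^-(\theta)$, so it is the graph of a linear map $Z(\theta):V^+(\theta)\to V^-(\theta)$. Then $\Phi_k(\theta)^{-1}\Pi$ is the graph of
\[
(\Phi_k|_{V^-})^{-1}\,Z(\theta+k\alpha)\,\Phi_k|_{V^+}.
\]
This tends to zero in measure, because the distribution of $\|Z(\theta+k\alpha)\|$ does not depend on $k$. Hence $D_k\to D^+$ in measure. The index is locally constant at invertible matrices, so $g_k$ converges in measure. It is bounded by $n$, so it converges in $L^1$.

In the same way, the restriction of $\Phi_k$ to $\Phi_k^{-1}\Pi$ tends to zero in measure. As $X^+_{-1}$ is invertible, it follows that $X_{-1}^{-1}=X_{k-1}X_{-1}^{-1}\to0$ in measure. By \eqref{eq:schur}, for every large $k$ we have $|\det(\I_k-E)|\ge C^{-k}$ at some phase. The Poisson--Jensen formula and \eqref{eq:zeros} give $\Var\nu_k=O(k)$. For the finitely many other $k$, the determinant is analytic and not identically zero, so the variation is finite.
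\end{proof}

In particular $\int s=t$. Since the family $\{g_k\}$ is precompact in $L^1$, the quantities
\[
\omega(h)=\sup_k\sup_{|y|\le h}\|g_k(\cdot+y)-g_k\|_1,\qquad
\varepsilon_m=\sup_k|\hat g_k(m)|
\]
tend to zero as $h\to0$ and as $|m|\to\infty$.

\subsection{Large Fourier coefficients}

Fix $0<\eta<1/2$, on which constants may also depend, and let
\[
\G=\{j:\|q_jt\|\ge\eta\},\qquad\ell(m)=1/\|m\alpha\| .
\]

\begin{lemma}\label{lem:freq}
For each large $j\in\G$ there is an integer $m_j>0$ with
\[
|\hat s(m_j)|\ge c/q_j,\qquad m_j\le Cq_j,\qquad\ell(m_j)\ge cq_{j+1}.
\]
\end{lemma}

\begin{proof}
Put $q=q_j$ and $Y=s_q-qt$. This function has mean zero. Since $s_q$ takes integer values, $|Y|\ge\eta$. The identity $Y(\theta+k\alpha)-Y(\theta)=s_k(\theta+\delta_j)-s_k(\theta)$ and Lemma~\ref{lem:integer} give
\begin{equation}\label{eq:shifts}
\begin{aligned}
\|Y(\cdot+k\alpha)-Y\|_1&\le K|k|/q_{j+1}+\omega(1/q)&&(k\in\mathbb Z),\\
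\|Y(\cdot+h)-Y\|_1&\le Kq|h|+\omega(1/q)&&(|h|\le1/q).
\end{aligned}
\end{equation}

Let $\beta=\eta/(8K)$. Let $\mu$ be the distribution on $\T$ of $(k-k')\alpha+h-h'$, where the four variables are independent, $k,k'$ are uniform on $\{0,\dots,\lceil\beta q\rceil-1\}$, and $h,h'$ are uniform on $[0,\beta/q]$. For large $j$, \eqref{eq:shifts} gives $\|Y*\mu-Y\|_1\le\eta/2$, so $\|Y*\mu\|_1\ge\eta/2$.

The measure $\mu$ has nonnegative Fourier coefficients and a continuous density. By \eqref{eq:cf}, only $k=k'$ contributes to the density at $0$. Hence
\[
\sum_m\hat\mu(m)=\frac1{\lceil\beta q\rceil}\cdot\frac q\beta\le\beta^{-2}.
\]
So $|\hat Y(m)|\ge\eta\beta^2/2$ for some $m\ne0$, which we may take positive. The first assertion follows from $|\hat Y(m)|\le q|\hat s(m)|$.

For the other two, combine \eqref{eq:shifts} with $|e(my)-1|\,|\hat Y(m)|\le\|Y(\cdot+y)-Y\|_1$. If $m>q$, the choice $y=1/(2m)$ gives $m\le Cq$. The choice $y=k\alpha$ with $k=\lfloor\ell(m)/2\rfloor$ has $|e(my)-1|\ge\sqrt2$, and gives $\ell(m)\ge cq_{j+1}$.
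\end{proof}

By \eqref{eq:cf}, there is a fixed $\tau$ such that both $m_j$ and $\ell(m_j)$ lie in $[q_{j-\tau},q_{j+\tau}]$. Consequently, for $j'-j\ge2\tau$,
\begin{equation}\label{eq:lacunary}
\min\big(m_{j'},\ell(m_{j'})\big)\ge c\,2^{(j'-j)/2}\max\big(m_j,\ell(m_j)\big).
\end{equation}

This is enough for the mean square. We have
\[
\hat\varphi_M(m_j)=\hat s(m_j)\sum_{k<M}e(km_j\alpha)+O(\varepsilon_{m_j}).
\]
The mean square of the geometric sum over $1\le M\le N$ is at least $c\min(N,\ell(m_j))^2$. By \eqref{eq:lacunary}, each integer occurs boundedly often among the $m_j$. Bessel's inequality yields
\begin{equation}\label{eq:L2lower}
\frac1N\sum_{M=1}^N\|\varphi_M\|_2^2\ge c\sum_{j\in\G}b_j(N)^2-C .
\end{equation}
Here and below, sums involving $b_j(N)$ are restricted to $q_j\le N$.

\subsection{Adding up the scales}

For the uniform norm we need the contributions of the $m_j$ to add up at the same phase. We test against a Riesz product. Its mixed frequencies are too numerous for the bound $\varepsilon_m\to0$ to control them, so we first replace $\varphi_M$ by a function with better Fourier decay.

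\begin{lemma}\label{lem:riesz}
There is $c>0$ with the following property. For every $\epsilon>0$ and all large $N$ there are $M\le N$ and a probability density $P\le4N^2$ on $\T$ such that
\[
\int\varphi_MP\ge c\sum_{j\in\G}b_j(N)-\epsilon\log N .
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be a large power of two. Constants in this proof do not depend on $\Lambda$ unless this is indicated. Let $L_1<\dots<L_r$ be the powers of two determined by
\[
L_{i+1}=\Lambda L_i,\qquad1\le L_1<\Lambda,\qquad N/4<L_r\le N/2 .
\]
Then $r\le1+\log N/\log\Lambda$. Choose $k_i$ independently and uniformly in $\{0,\dots,L_i-1\}$. Put $M_i=k_1+\dots+k_i\le N$, $M_0=0$, and
\[
F(\theta)=\sum_{i=1}^r\Ex\,\varphi_{k_i}(\theta+M_{i-1}\alpha).
\]
By \eqref{eq:A},
\begin{equation}\label{eq:Fclose}
|F-\Ex\,\varphi_{M_r}|\le Kr,\qquad|\hat F(0)|\le Kr .
\end{equation}

\emph{Step 1: the Fourier coefficients of $F$.} Fix $m\ne0$ and write $\ell=\ell(m)$. Let $\kappa_i=\Ex\,e(k_im\alpha)$ and $\pi_i=\kappa_1\cdots\kappa_i$, with $\pi_0=1$. Then $|\kappa_i|\le\min(1,\ell/(2L_i))$, and
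\[
\hat F(m)=\sum_{i=1}^r\pi_{i-1}\,\Ex\,\hat\nu_{k_i}(m).
\]
Once $L_i\ge\Lambda\ell$, the numbers $|\pi_{i-1}|L_i$ at least halve at each step. Their sum is therefore $O(\Lambda^2\ell)$, and \eqref{eq:V} gives
\begin{equation}\label{eq:crude}
|\hat F(m)|\le C\Lambda^2\ell/|m| .
\end{equation}

We also need an estimate that does not involve $\Lambda$. Put $u_m=\hat s(m)/(e(m\alpha)-1)$, so that
\begin{equation}\label{eq:um}
\hat\nu_k(m)=u_m\big(e(km\alpha)-1\big)-\hat g_k(m).
\end{equation}
Taking $k=\lfloor\ell/2\rfloor$ gives $|u_m|\le K\ell/|m|+\varepsilon_m$. Inserting this in \eqref{eq:um} shows that, for every $k$,
\[
|\hat g_k(m)|\le\min\Big(\varepsilon_m,\frac{Ck}{\min(|m|,\ell)}\Big).
\]
Substitute \eqref{eq:um} into the formula for $\hat F(m)$. The terms with $u_m$ telescope to $(\pi_r-1)u_m$. Among the terms with $\hat g_{k_i}$, those with $L_i\le\min(|m|,\ell)$ add up to $O(\sqrt{\varepsilon_m})$, as one sees by taking the geometric mean of the two bounds. Those with $L_i>\ell$ add up to at most $2\varepsilon_m$, since $|\kappa_i|\le1/2$ there. Hence
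\begin{equation}\label{eq:fine}
|\hat F(m)-(\pi_r-1)u_m|\le C\sqrt{\varepsilon_m}+\varepsilon_m\,\#\{i:|m|<L_i\le\ell\}.
\end{equation}

If $|m|\ge\ell$, the last term vanishes, and $|\hat F(m)|\le C\ell/|m|+C\sqrt{\varepsilon_m}$. Combine this with \eqref{eq:crude}, using $\min(x+y,z)\le x+\sqrt{yz}$. We find $m_*=m_*(\Lambda)$, independent of $N$, such that
\begin{equation}\label{eq:decay}
|\hat F(m)|\le C_1\big(\ell(m)/|m|\big)^{1/2}\qquad\text{if }|m|\ge\max(m_*,\ell(m)).
\end{equation}
The constant $C_1$ does not depend on $\Lambda$.

Next, $|\pi_r-1|\ge c\min(1,N/\ell)$ for large $N$. Indeed, if $\ell\ge4N$, then $|\operatorname{Im}\pi_r|=\Ex\sin(2\pi M_r/\ell)\ge cN/\ell$. If $\ell<4N$, then $L_r/\ell>1/16$ and $|\pi_r|\le|\kappa_r|\le1-c$. Lemma~\ref{lem:freq} and \eqref{eq:fine} now give, for large $j\in\G$ with $q_j\le N$,
\begin{equation}\label{eq:main}
|\hat F(m_j)|\ge c_1b_j-\#\{i:m_j<L_i\le\ell(m_j)\}.
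\end{equation}

\emph{Step 2: the test function.} Let $A$ be a large integer. Consider the $j\in\G$ with $q_j\le N$ for which \eqref{eq:main} holds and $m_j\ge2m_*$. This discards only $O_\Lambda(1)$ of the sum $\sum_{\G}b_j$. Keep one residue class modulo $A$ that carries at least a fraction $1/A$ of the remaining sum, and call the resulting set $\G'$.

For large $A$, by \eqref{eq:lacunary}, both $m_j$ and $\ell(m_j)$ grow at least threefold at each step along $\G'$, and the intervals $(m_j,\ell(m_j)]$ are disjoint. Put
\[
P(\theta)=\prod_{j\in\G'}\big(1+\cos(2\pi m_j\theta+\vartheta_j)\big),\qquad\vartheta_j=\arg\hat F(m_j).
\]
This is a probability density. It has at most $2+2\log_2N$ factors, so $P\le4N^2$. By \eqref{eq:main}, the terms of $P$ with a single cosine contribute at least $c_1\sum_{\G'}b_j-r$ to $\int FP$.

Every other nonconstant term has a frequency $m$ that is a signed sum of at least two of the $m_j$. Let $j$ and $j+Aa$ be the smallest and the largest index involved. Then $|m|\ge m_{j+Aa}/2$ and $\ell(m)\le2\ell(m_j)$. By \eqref{eq:lacunary} and \eqref{eq:decay}, $|\hat F(m)|\le C2^{-Aa/4}$. For given $j$ and $a$, the absolute values of the corresponding coefficients of $P$ add up to at most $2^a$. So these terms contribute, in absolute value, at most
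\[
C\,\#\G'\sum_{a\ge1}2^a2^{-Aa/4}.
\]
Since $b_j\ge1$, we can fix $A$, independently of $\Lambda$, so that this is at most $\frac12c_1\sum_{\G'}b_j$. With \eqref{eq:Fclose} we obtain
\[
\Ex\int\varphi_{M_r}P\ge\frac{c_1}{2A}\sum_{j\in\G}b_j-(2K+1)r-O_\Lambda(1).
\]
Choose $\Lambda$ with $(2K+1)/\log\Lambda\le\epsilon/2$. For large $N$, some value of $M_r$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\cN$ is continuous, the map $E\mapsto t$ takes $d\cN$ to Lebesgue measure on $[0,n]$. We may therefore discard a Lebesgue null set of values of $t$.

For each $j$, the condition $j\notin\G$ holds on a fraction $2\eta$ of $[0,n]$. By Markov's inequality, for given $N$ the bound $\sum_{\G}b_j\ge\Delta_N/2$ fails on a fraction at most $4\eta$. The set of $t$ for which it fails for all large $N$ is no larger. Hence, for almost every $t$, there is $\eta>0$ for which it holds for infinitely many $N$.

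For those $N$, Lemma~\ref{lem:riesz} and $\Delta_N\ge\log N$ give $M\le N$ with $\sup|\varphi_M|\ge c\Delta_N\ge c\Delta_M$. These $M$ tend to infinity, because $|\varphi_M|\le nM$. This proves the first assertion. The second follows in the same way from \eqref{eq:L2lower}, with the weights $b_j^2$.

Let $\alpha$ be of bounded type. By Weyl's metric theorem \cite{KN}, the sequence $(q_jt)$ is equidistributed modulo one for almost every $t$. With $\eta=1/4$, the set $\G$ then has density $1/2$, so $\sum_\G b_j\ge c\log N$ for all large $N$. Lemma~\ref{lem:riesz} gives $M\le N$ with $\int\varphi_MP\ge2c_2\log N$.

As $|\varphi_M|P\le4nN^3$, the set where $\varphi_M\ge c_2\log N$ has measure at least $cN^{-3}$. The integer-valued function $\nu_M$ has at most $KN$ discontinuities, so this set contains an arc of length $cN^{-4}$. Because $\alpha$ is of bounded type, the orbit of any $\theta$ enters that arc at some time $k\le CN^4$. By \eqref{eq:A},
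\[
\varphi_{k+M}(\theta)-\varphi_k(\theta)\ge c_2\log N-K .
\]
Thus a remainder of order $\log N$ occurs before time $CN^4+N$, for all large $N$ and every $\theta$. This is the lower bound. The upper bound is \eqref{eq:sup}.
\end{proof}

\section{Some examples and applications}\label{sec:app}

\subsection{The determinant}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
We use the classical argument for exponential integrability of conjugate functions. The function $\psi=\nu_N(\theta,\cdot)-N\cN$ is supported in $[-E_0,E_0]$ and bounded by $D=C\Delta_N$. For $\operatorname{Im}z>0$ put
\[
G(z)=\int\frac{\psi(\lambda)}{z-\lambda}\,d\lambda .
\]
Then $|\operatorname{Im}G|\le\pi D$ and $|G(iE_0)|\le2D$. Integration by parts gives
\[
\operatorname{Re}G(z)=\log|\det(\I_N(\theta)-z)|-N\int\log|z-\lambda|\,d\cN(\lambda).
\]
The function $h=\operatorname{Re}\cosh(G/(3D))$ is harmonic, and
\[
h\ge\tfrac14\exp\big(|\operatorname{Re}G|/(3D)\big),\qquad h(iE_0)\le\cosh(2/3).
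\]
A positive harmonic function dominates the Poisson integral of its boundary values. The Poisson kernel at $iE_0$ is at least $1/(2\pi E_0)$ on $[-E_0,E_0]$. The integral in the statement is therefore at most $8\pi E_0\cosh(2/3)<31E_0$.
\end{proof}

\subsection{Symplectic rotation numbers}

Let $A:\T\to Sp(2n,\mathbb R)$ be real analytic and homotopic to a constant. An example is the time-one map of a linear Hamiltonian system whose coefficients are analytic and quasi-periodic with frequencies $(1,\alpha)$. Jacobi equations of continuous-time regulator problems with such coefficients are of this kind.

Fix a lift $\tilde A$ to the universal cover of the group. For an element $g$ of the cover, let $\binom XY$ be the first $n$ columns of its projection. Let $w(g)$ be the continuous argument of $\det(X+iY)$ that vanishes at the identity. This is a Maslov quasimorphism: $|w(gh)-w(g)-w(h)|$ is bounded in terms of $n$ alone \cite{BG}. Put
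\[
w_N(\theta)=w\big(\tilde A(\theta+(N-1)\alpha)\cdots\tilde A(\theta)\big),\qquad
\varrho=\lim_{N\to\infty}\frac1N\int w_N .
\]

\begin{cor}
For such an $A$ there is $C=C(A)$ such that, for every irrational $\alpha$ and all $N\ge1$,
\[
\sup|w_N-N\varrho|\le C\Delta_N,\qquad\|w_N-N\varrho\|_2\le C\Delta_N' .
\]
\end{cor}

\begin{proof}
By Theorem~\ref{thm:abstract} it is enough to check \eqref{eq:V}. For the product of $N$ matrices, $\det(X+iY)$ is holomorphic and bounded by $C^N$ in a fixed strip. On $\T$ its squared modulus is $\det(X^tX+Y^tY)\ge C^{-N}$.

Cover $\T$ by finitely many discs, centred on $\T$, whose fourfold enlargements lie in the strip. By Jensen's formula there are $O(N)$ zeros in each doubled disc. Divide by their Blaschke product for that disc. By the Borel--Carath\'eodory inequality, the quotient has logarithmic derivative $O(N)$ on the original disc. The argument of each Blaschke factor has variation at most $2\pi$ along a segment. Hence $\Var w_N=O(N)$.
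\end{proof}

\subsection{The almost Mathieu matrix}

Take $n=1$, $R=1$ and $S=2\lambda\cos2\pi\theta$, and let $\alpha$ be of bounded type. By Theorem~\ref{thm:upper}, the remainder is at most $256\Delta_N=O(\log N)$ for every coupling, phase and energy. This includes the critical coupling $\lambda=1$.

For $\lambda>1$ the Lyapunov exponent is at least $\log\lambda$ at every energy \cite{H83}. Theorem~\ref{thm:lower} then gives
\[
\max_{M\le N}|\nu_M(\theta,E)-M\cN(E)|\asymp\log N
\]
for $d\cN$-almost every $E$ and every $\theta$.

For $0<\lambda<1$, known results give the opposite behaviour. The exponent vanishes on the spectrum \cite{BJ}, and $d\cN$ is absolutely continuous \cite{AD}. At Lebesgue almost every energy with zero exponent, the transfer cocycle is analytically reducible to a constant \cite{AK}. Its lifted angle is then linear in $N$ up to a bounded error, and by Sturm's theorem so is the index. Hence the remainder is bounded for $d\cN$-almost every $E$.

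The size of the remainder thus distinguishes the two sides of the metal--insulator transition. Whether the order $\log N$ is attained at $\lambda=1$ is not decided here.

\end{document}
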